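# On the rare spikes of quiet stochastic Hodgkin-Huxley neurons under a strong back-driving force

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Hodgkin-Huxley neuron with input $\vartheta dt+dX_t$, where $X$ is Ornstein-Uhlenbeck with volatility $\sigma$ and back-driving force $\tau$, started at $0$. We let $\tau\to\infty$ with $\sigma^2\log\tau/\tau\to0$. For every signal $\vartheta$, the paths satisfy a large deviation principle in $L^1$ with speed $\tau\log^2\tau/\sigma^2$. Its rate function counts instantaneous resets of the gating variables, at a price of $18^2$, $20^2$ or $80^2$ each. For signals in some interval around $\vartheta=4$, a neuron started at rest spikes in a fixed, sufficiently long time window with probability $\exp\{-400\,\tau\sigma^{-2}(\log\tau+\log\log\tau+O(1))^2\}$. With conditional probability tending to one, the spike is a rebound from a brief hyperpolarization.

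## 1 Introduction

Spikes which noise induces in a resting neuron have been studied in several models. Keener and Newby [10] treat them as an escape problem for a Morris-Lecar neuron with channel noise. Koo, Lee and Sepulchre [11] consider a reduced model with noise in its slow variable. They relate spontaneous firing to anode break excitation, the rebound after hyperpolarization already described by Hodgkin and Huxley [7].

Höpfner [8], building on Höpfner, Löcherbach and Thieullen [9], feeds the increments of an Ornstein-Uhlenbeck process
$$dX_t=-\tau X_t\,dt+\sigma\,dW_t$$
into the full Hodgkin-Huxley model with constant signal $\vartheta$. Spikes then occur infinitely often, for all parameter values. His simulations at $\vartheta=4$ indicate however that a sufficiently large $\tau$ makes the neuron quiet, and his oscillating circuits rely on this. No rate is given.

The present paper asks how quiet a strong back-driving force makes the neuron, and what causes the remaining spikes. Two guesses are natural for the negative logarithm of their probability. Moving $X$ by a fixed amount for an instant costs order $\tau/\sigma^2$, and holding it there long enough to open sodium channels costs order $\tau^2/\sigma^2$. Both guesses are wrong. Throughout we assume
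$$\tau\to\infty,\qquad \sigma=\sigma(\tau)>0,\qquad \sigma^2\log\tau/\tau\to0, \tag{1.1}$$
which includes fixed $\sigma$. For $\vartheta$ in some interval around $4$, and a neuron started at rest with $X_0=0$, we prove that the first spike time $\tau_1$ satisfies
$$-\log\mathbb P(\tau_1\le t)=\frac{400\,\tau}{\sigma^2}\big(\log\tau+\log\log\tau+O(1)\big)^2 \tag{1.2}$$
for every sufficiently large fixed $t$. The constant $400$ is the square of the $20$ in $\alpha_h(v)=0.07e^{-v/20}$. A very short dip of $X$ to about $-20\log\tau$ removes sodium inactivation, and the neuron fires on the rebound.

The proof has two ingredients. The first is a description, valid for every signal, of what such dips can do to the gating variables. The closest results known to us concern time averages of powers of an Ornstein-Uhlenbeck process, where a single excursion produces an anomalous speed: see Nickelsen and Touchette [14], Bazhba, Blanchet, Laeven and Zwart [1], and Ferré [4]. Rate functions which count jumps occur for lognormal increments in Su and Rhee [15]. Here three exponentials of the same noise compete inside a nonlinear system. As in Ledoux [12], we derive large deviations from Gaussian isoperimetry, and we combine this with a concentration-compactness argument in the manner of Lions [13].

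The second ingredient is deterministic. At $\vartheta=4$, the cheapest kind of dip cannot fire the neuron, and the next cheapest can. We prove this by explicit differential inequalities, without numerical integration.

These are asymptotic results about the equations. They do not give the probabilities at the moderate values of $\tau$ simulated in [8], and they use the rate functions outside the physiological range. For the stationary regime, we obtain (1.2) only under the additional assumption that the equilibrium is globally attractive.

Section 2 introduces resets and states the deterministic facts. Section 3 proves the large deviation principle. The main result is in Section 4, and Section 5 deals with a neuron which spikes without noise. The deterministic estimates are collected in an appendix, Section 6.

## 2 Deterministic Hodgkin-Huxley model and resets of the gating variables

With the constants used in [8], the system for $y=(v,n,m,h)\in\mathbb R\times[0,1]^3$ is
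$$\dot v=\vartheta-F(v,n,m,h),\qquad \frac{dj}{dt}=\alpha_j(v)(1-j)-\beta_j(v)j,\quad j\in\{n,m,h\}, \tag{2.1}$$
where $F=36n^4(v+12)+120m^3h(v-120)+0.3(v-10.6)$ and, with $\phi(u)=u/(e^u-1)$,
$$\begin{aligned}
\alpha_n&=0.1\,\phi(1-0.1v),&\alpha_m&=\phi(2.5-0.1v),&\alpha_h&=0.07e^{-v/20},\\
\beta_n&=0.125e^{-v/80},&\beta_m&=4e^{-v/18},&\beta_h&=(e^{3-0.1v}+1)^{-1}.
\end{aligned}$$
As in [8], the first spike time is $\tau_1=\inf\{t>0:m_t>h_t\}$.

Three of the rates are globally Lipschitz. The others, $r_m:=\beta_m$, $r_h:=\alpha_h$ and $r_n:=\beta_n$, satisfy
$$r_j(v+x)=r_j(v)e^{-x/d_j},\qquad d_m=18,\quad d_h=20,\quad d_n=80.$$

**Definition 2.1.** A *reset* of size $\kappa\in[0,\infty]$ is one of the following maps.

| type | image of $(v,n,m,h)$ | cost |
|---|---|---|
| $m$ | $(v,\ n,\ e^{-\kappa}m,\ h)$ | $d_m^2=324$ |
| $h$ | $(v,\ n,\ 0,\ 1-e^{-\kappa}(1-h))$ | $d_h^2=400$ |
| $n$ | $(v,\ e^{-\kappa}n,\ 0,\ 1)$ | $d_n^2=6400$ |

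A *reset path* on $[0,T]$ starts from $y(0-)=y_0$ and follows (2.1), apart from finitely many resets. Its cost is the sum of their costs.

For a linearly stable equilibrium $y^*=(v^*,n^*,m^*,h^*)$ with $m^*<h^*$, let $\mathcal D$ be the set of points whose solution stays in $\{m<h\}$ and converges to $y^*$. This set is open. Write $y^\kappa$ for the image of $y^*$ under the $h$-reset of size $\kappa$.

**Definition 2.2.** We call $\vartheta$ a *rebound signal* if there is such an equilibrium for which

a) every $m$-reset maps $y^*$ into $\mathcal D$;

b) the solution starting from $y^\infty=(v^*,n^*,0,1)$ enters $\{m>h\}$.

**Proposition 2.3.** *All $\vartheta$ in some open interval containing $4$ are rebound signals.*

The proof is in Section 6. For a rebound signal, put
$$\begin{aligned}
\kappa_-&:=\sup\{\kappa: y^{k}\in\mathcal D\text{ for all }k\le\kappa\},\\
\kappa_+&:=\inf\{\kappa:\text{the solution from }y^\kappa\text{ enters }\{m>h\}\}.
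\end{aligned}$$
Since $y^0\in\mathcal D$ by a), continuity in the initial point gives $0<\kappa_-\le\kappa_+<\infty$.

## 3 Stochastic Hodgkin-Huxley with strong back-driving force

The stochastic neuron $(V,n,m,h)$ is obtained by replacing $\vartheta dt$ with $\vartheta dt+dX_t$. Unless stated otherwise, $X_0=0$ and the neuron starts from a fixed point $y_0$. With $Z=V-X$, the process $Y=(Z,n,m,h)$ solves, path by path,
$$\dot Z=\vartheta-F(Z+X,n,m,h),\qquad \frac{dj}{dt}=\alpha_j(Z+X)(1-j)-\beta_j(Z+X)j. \tag{3.1}$$
For $f\in H^1(\mathbb R)$ put
$$\mathcal E(f):=\frac12\int(\tau^{-1}\dot f^2+\tau f^2)\,dt\ \ge\ \int|f\dot f|\,dt\ \ge\ \max f^2 .$$
We also write $\Lambda:=\tau\log^2\tau/\sigma^2$ and $\delta:=(\sigma^2\log\tau/\tau)^{1/4}$. By (1.1), $\delta\to0$.

### 3.1 Noise paths of bounded energy

For a compact interval $J\subset[0,\infty)$, let $G_J(R)$ be the event that $\max_J|X-f|\le\delta$ for some $f$ with $\mathcal E(f)\le R^2$.

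**Lemma 3.1.** *For large $\tau$, uniformly over intervals $J$ of bounded length,*
$$\mathbb P(G_J(R)^c)\le e^{-\tau R^2/\sigma^2},\qquad \mathbb P\big(\max_J|X-f|\le\delta\big)\ge\tfrac12e^{-\tau\mathcal E(f)/\sigma^2}$$
*for all $R>0$ and all $f\in H^1(\mathbb R)$ vanishing on $(-\infty,0]$. The same holds for stationary $X$ and $J\subset\mathbb R$.*

*Proof.* The standard bound $\mathbb E\max_J|X|\le C\delta^2$ shows that the symmetric set $\{\max_J|X|\le\delta\}$ has probability tending to $1$. The Cameron-Martin space consists of the functions $f$ in the statement, or of all of $H^1(\mathbb R)$ in the stationary case. Its squared norm is
$$\sigma^{-2}\int(\dot f+\tau f)^2=2\tau\mathcal E(f)/\sigma^2.$$
By Borell's inequality [2], a set of probability at least $1/2$, enlarged by the Cameron-Martin ball of radius $r$, has a complement of probability at most $e^{-r^2/2}$. By the Cameron-Martin formula and Jensen's inequality, shifting a symmetric set by a vector of norm $r$ multiplies its probability by at least $e^{-r^2/2}$. ∎

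The next lemma is deterministic.

**Lemma 3.2.** *Let $\tau\to\infty$ along a sequence. Let $y^\tau$ solve (3.1) on $[0,T]$, with $X$ replaced by a continuous function $x^\tau=f^\tau+g^\tau$. Assume*
$$y^\tau(0)\to y_0,\qquad\max|g^\tau|\to0,\qquad\limsup\mathcal E(f^\tau)/\log^2\tau\le c.$$
*Then there are a subsequence, a set $S$ of at most $c/324$ times, and a reset path $y$ of cost at most $c$ with resets only in $S$, such that:*

a) *$x^\tau\to0$ in $L^1$, the $y^\tau$ are bounded, and $y^\tau\to y$ uniformly on compact subsets of $[0,T]\setminus S$.*

b) *On every compact subinterval, $\limsup\max(m^\tau-h^\tau)$ is at most the supremum of $m-h$ along $y$, left limits included.*

c) *For $s\in S$, the limits*
$$a_j=\lim_{\varepsilon\downarrow0}\lim_\tau\int_{[0,T]\cap[s-\varepsilon,s+\varepsilon]}e^{-x^\tau/d_j}\,dt$$
*exist in $[0,\infty]$. If all vanish, there is no reset at $s$. Otherwise its type is the $j$ with the largest $d_j$ such that $a_j>0$, and its size is $r_j(v(s))a_j$. In that case $\min x^\tau\le-(d_j-o(1))\log\tau$ on every neighbourhood of $s$.*

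*Proof.* 1) We have
$$\int(f^\tau)^2=O(\log^2\tau/\tau), \tag{3.2}$$
so $x^\tau\to0$ in $L^1$. The function $F$ is affine in $v$ with bounded coefficients. Hence the first components $z^\tau$ are bounded and equicontinuous. In $F$ and in the three Lipschitz rates, omitting $x^\tau$ causes an error which tends to $0$ in $L^1$.

If $f^\tau\ge-(1-\varepsilon)d\log\tau$ on an interval, then on that interval
$$|e^{-x^\tau/d}-1|\le C\big(|g^\tau|+|f^\tau|+\tau^{1-\varepsilon}(f^\tau)^2\big)\longrightarrow0\quad\text{in }L^1. \tag{3.3}$$

2) Divide the integrand of $\mathcal E(f^\tau)$ by $\log^2\tau$. Along a subsequence, the resulting measures converge vaguely to a measure $\omega$ of mass at most $c$.

Fix $s$. By (3.2), arbitrarily close to $s$ and on both sides of it there are points $t'<t''$ at which $f^\tau=o(1)$. Between them,
$$(f^\tau)^2\le\int_{t'}^{t''}|f^\tau\dot f^\tau|+o(1).$$
Thus $\omega(\{s\})<d^2$ implies (3.3) on a neighbourhood of $s$. Put $S=\{s\in[0,T]:\omega(\{s\})\ge324\}$.

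3) Surround the points of $S$ by intervals $J_\tau(s)$ which shrink sufficiently slowly. Outside them, all coefficients of (3.1) differ from those of (2.1) by $o(1)$ in $L^1$, so Gronwall's lemma applies.

Pass to a subsequence along which $\int_{J_\tau(s)}e^{-x^\tau/d_j}$ converges in $[0,\infty]$ for all $s$ and $j$. These limits are the $a_j$. By step 2), $a_j>0$ forces $\omega(\{s\})\ge d_j^2$. By (3.3), it also forces the bound on $\min x^\tau$ in c). For $d<d'$, Hölder's inequality gives
$$\int_Je^{-x/d'}\le|J|^{1-d/d'}\Big(\int_Je^{-x/d}\Big)^{d/d'}.$$
Therefore $a_n>0$ implies $a_h=\infty$, and $a_h>0$ implies $a_m=\infty$.

4) On $J_\tau(s)$, the variable $z^\tau$ changes by $o(1)$. Each of $q=m^\tau$, $1-h^\tau$, $n^\tau$ solves
$$\dot q=-r_j(z^\tau)e^{-x^\tau/d_j}q+O(1+|x^\tau|).$$
Up to $o(1)$, it is therefore nonincreasing on $J_\tau(s)$, and it is multiplied across this interval by $e^{-r_j(v(s))a_j}$. Together with step 3), this is the reset described in c), and its cost is at most $\omega(\{s\})$. Moreover, $m^\tau-h^\tau$ increases by at most $o(1)$ on $J_\tau(s)$, which gives b). ∎

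### 3.2 The cheapest pulse

Put $\|u\|^2=\frac12\int(\dot u^2+u^2)$, so that $f(t)=-d\,u(\tau t)$ has $\mathcal E(f)=d^2\|u\|^2$. Part a) below is an inequality of Moser-Trudinger type; compare Carleson and Chang [3]. We give a direct proof.

**Lemma 3.3.** a) *As $R\to\infty$, uniformly over $\|u\|\le R$,*
$$\int_{\{u>1\}}e^u\,dt\le(1+o(1))\,e^{R+1}/R.$$

b) *Given $d,a,s>0$, there are functions $f^\tau$, supported in intervals shrinking to $s$, with*
$$\int(e^{-f^\tau/d}-1)\,dt\to a,\qquad\mathcal E(f^\tau)=d^2\Big(\log\frac{a\tau\log\tau}{e}+o(1)\Big)^2.$$

*Proof.* a) Fix a small $\varepsilon>0$ and put $D=\{u>(1-\varepsilon)R\}$. The rest of $\{u>1\}$ contributes at most $2R^2e^{(1-\varepsilon)R}$. We may assume $M:=\int_De^u>0$.

Let $\rho=e^u\mathbf 1_D/M$, with distribution function $\Gamma$. Expanding $\int(\dot u-(1-2\Gamma)u)^2\ge0$ and integrating by parts gives
$$\|u\|^2\ge\int u^2\rho+2\int\Gamma(1-\Gamma)u^2\ge\int u^2(1+z)\rho,\qquad z:=2\Gamma(1-\Gamma)Me^{-u}.$$
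For large $R$ and all $z>0$,
$$(1-\varepsilon)R\,(\sqrt{1+z}-1)\ge1+\log\big((1-2\varepsilon)Rz/2\big).$$
For $z\le z_0(\varepsilon)$ this follows from $\zeta\ge1+\log\zeta$. For $z>z_0(\varepsilon)$ the left side is at least $c_\varepsilon R\sqrt z$, which suffices. By Jensen's inequality,
$$R\ge\int u\sqrt{1+z}\,\rho\ge1+\int\log\big((1-2\varepsilon)RM\,\Gamma(1-\Gamma)\big)\rho=\log\big((1-2\varepsilon)RM\big)-1.$$
This proves a).

b) Let $u_R(t)=Re^{-|t|}+k(t)$ with $k(t)=-2\log(1+e^{-R|t|})$. The scalar product of $e^{-|t|}$ and $k$ is $k(0)=-2\log2$, and $\|k\|^2=4R(\log2-\frac12)+O(1/R)$. Hence $\|u_R\|=R-1+o(1)$. Substituting $t=r/R$ gives
$$\int(e^{u_R}-1)\,dt\sim\frac{e^R}R\int\frac{e^{-|r|}}{(1+e^{-|r|})^2}\,dr=\frac{e^R}R.$$
Cutting $u_R$ off smoothly on $R\le|t|\le R+1$ affects neither estimate. Choose $R$ with $e^R/R=a\tau$ and take $f^\tau(t)=-d\,u_R(\tau(t-s))$. ∎

We call these functions *pulses*. By Lemma 3.2 c), a pulse with $d=d_j$ produces in the limit a $j$-reset of size $a\,r_j(v(s))$, whatever uniformly small function is added to it.

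### 3.3 Large deviations

**Theorem 3.4.** *Assume (1.1), and fix any $\vartheta$, $y_0$ and $T$. Then $(V,n,m,h)$ satisfies a large deviation principle in $L^1([0,T];\mathbb R^4)$ with speed $\Lambda$. The rate function $I$ is good. It assigns to $y$ the least cost of a representation of $y$ as a reset path, and $\infty$ if there is none.*

*Proof.* For a given sequence of types, a reset path depends continuously in $L^1$ on its ordered reset times and on its sizes in $[0,\infty]$. Hence the level sets of $I$ are compact.

Let $C$ be closed and $c<\inf_CI$. By Lemma 3.2, for large $\tau$ the path lies outside $C$ on $G_{[0,T]}(\sqrt c\log\tau)$. Lemma 3.1 then bounds the probability of $C$ by $e^{-c\Lambda}$.

Every reset path is a limit of reset paths with the same types, sizes in $(0,\infty)$, and distinct times in $(0,T)$. For such a path, of cost $c$, let $f^\tau$ be the sum of the corresponding pulses. Then $\mathcal E(f^\tau)=(c+o(1))\log^2\tau$. On $\{\max|X-f^\tau|\le\delta\}$ the neuron converges to this path, and Lemma 3.1 gives the lower bound. ∎

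## 4 Rare spikes of quiet neurons

Define
$$\Pi(\kappa):=\exp\Big\{-\frac{400\,\tau}{\sigma^2}\log^2\Big(\frac{\kappa\,\tau\log\tau}{e\,\alpha_h(v^*)}\Big)\Big\}.$$
Under (1.1), $\Pi(\kappa_2)/\Pi(\kappa_1)\to0$ whenever $\kappa_1<\kappa_2$.

**Theorem 4.1.** *Assume (1.1). Let $\vartheta$ be a rebound signal, for instance $\vartheta=4$, and start the neuron at $y^*$ with $X_0=0$. For $0<\kappa'<\kappa_-$ and $\kappa_+<\kappa''<\infty$, there is $T<\infty$ with the following properties.*

a) *For all large $\tau$ and all $t$ with $T\le t\le1/\Pi(\kappa')$,*
$$t\,\Pi(\kappa'')\le\mathbb P(\tau_1\le t)\le t\,\Pi(\kappa').$$
*In particular, (1.2) holds for fixed $t\ge T$.*

b) *For fixed $t\ge T$, in probability under $\mathbb P(\,\cdot\mid\tau_1\le t)$,*
$$\frac{\min_{s\le\tau_1}V_s}{\log\tau}\to-20,\qquad\frac{\max_{s\le t}X_s}{\log\tau}\to0.$$

*Proof.* 1) Choose $\kappa_1<\kappa_2<\kappa''$ such that the solution from $y^{\kappa_1}$ has $m>h$ at some time $t^*$. Choose a small open neighbourhood $U$ of $y^*$, with $\overline U\subset\mathcal D$ compact and forward invariant, such that the following holds for points of $\overline U$:

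- All $m$-resets, and all $h$-resets of size at most $\kappa'\alpha_h(v)/\alpha_h(v^*)$, lead into a fixed compact set $\mathcal K\subset\mathcal D$.
- After the $h$-reset of size $\kappa_1\alpha_h(v)/\alpha_h(v^*)$, the solution has $m>h$ at time $t^*$.

This is possible by continuity, since both statements hold at $y^*$. Choose $T\ge\max(8,t^*+2)$ so that solutions from $\mathcal K\cup\overline U$ lie in $U$ at all times $\ge T$. Put
$$R=20\log\frac{\kappa'\tau\log\tau}{e\,\alpha_h(v^*)},\qquad G_k=G_{[kT,(k+2)T]}(R).$$
By Lemma 3.1, $\mathbb P(G_k^c)\le\Pi(\kappa')$.

2) We claim that for large $\tau$, on $G_k\cap\{Y_{kT}\in U\}$, we have $m<h$ throughout $[kT,(k+2)T]$, and $Y_{(k+1)T}\in U$ or $Y_{(k+2)T}\in U$.

Otherwise, shift a sequence of counterexamples to $[0,2T]$ and apply Lemma 3.2 with $c=400$. Since $2\cdot324>400$, the set $S$ has at most one point, and no reset has type $n$. Lemma 3.3 a) gives $a_h\le\kappa'/\alpha_h(v^*)$. So the limit path stays in $\overline U$ until its reset, if there is one, and then restarts in $\mathcal K$. By Lemma 3.2 b), $m^\tau<h^\tau$ throughout.

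If $S\cap[0,T]$ is empty, then $y^\tau(T)\to y(T)\in U$. If not, then $y^\tau(2T)\to y(2T)\in U$. This contradiction proves the claim.

3) Let $G$ be the intersection of the $G_k$ for $0\le k\le t/T$. By induction, $\tau_1>t$ on $G$. Since
$$\mathbb P(G^c)\le(t/T+1)\Pi(\kappa')\le t\,\Pi(\kappa')/4\le1/4,$$
the upper bound in a) follows.

4) Put $H_k=\{\tau_1>kT,\ Y_{kT}\in U,\ |X_{kT}|\le\delta\}$. Then $\mathbb P(H_0)=1$. Steps 2) and 3) give $\mathbb P(H_k)+\mathbb P(H_{k+1})\ge1/2$ for $k+1\le t/T$.

Let $f^\tau$ be the pulse with $d=20$, $s=1$ and $a=\kappa_1/\alpha_h(v^*)$. The process $X_{kT+u}-e^{-\tau u}X_{kT}$, $u\ge0$, is a copy of $X$ independent of the past. By Lemmas 3.1 and 3.3 b), it stays within $\delta$ of $f^\tau$ on $[0,T]$ with probability at least $\Pi(\kappa_2)/2$. On $H_k$ this forces a spike in $(kT,(k+1)T]$ for large $\tau$, by Lemma 3.2 and the choice of $U$. Summing over these disjoint events,
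$$\mathbb P(\tau_1\le t)\ge\frac{\lfloor t/T\rfloor}{4}\cdot\frac{\Pi(\kappa_2)}2\ge t\,\Pi(\kappa'').$$

5) Fix $t$ and a small $\varepsilon>0$. By a) and Lemma 3.1, the event $G_{[0,t]}((20+\varepsilon)\log\tau)$ has conditional probability tending to $1$. Consider any sequence of paths in this event with $\tau_1\le t$.

A limit from Lemma 3.2 has at most one reset. By Definition 2.2 a) and Lemma 3.2 b), there must be one, of type $h$, and the spike comes a positive time after it. By Lemma 3.2 c), $f^\tau$ reaches $-(20-o(1))\log\tau$ before $\tau_1$. On the other hand, $\max|f^\tau|\le(20+\varepsilon)\log\tau$. The energies of the positive and negative parts of $f^\tau$ add, so
$$(\max f^\tau_+)^2\le\big((20+\varepsilon)^2-400+o(1)\big)\log^2\tau.$$
Since $V-X$ stays bounded and $\varepsilon$ is arbitrary, b) follows. ∎

A path without spikes is quiet in the sense of [8, Section 4]. For a start at rest, the theorem therefore proves and quantifies the observation made there. If $\kappa_-=\kappa_+$, which we have not proved, it also identifies the $O(1)$ term in (1.2).

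**Corollary 4.2.** *Assume in addition that $y^*$ attracts every solution of (2.1). Then (1.2) holds in the stationary regime, for fixed $t\ge T$.*

At $\vartheta=4$, this assumption is supported by the simulations reported in [8, Section 2]. We do not prove it.

*Proof.* Extend the stationary process to negative times. We can write $\dot Z=-g_t(Z+X-E_t)$ with $0.3\le g_t\le157$ and $|E_t|\le C$. Hence
$$|Z_0|\le C+157\int_{-\infty}^0e^{0.3s}|X_s|\,ds.$$
The integral has mean $o(1)$, and its Lipschitz constant in the Cameron-Martin norm is $O(\sigma/\tau)$. By Gaussian concentration, $\mathbb P(|Z_0|>C+1)\le e^{-c\tau^2/\sigma^2}$, which is negligible.

The compact set $\{|v|\le C+1\}$ is invariant under the flow and under resets. The flow carries it into $U$ within some time $T'$. On $G_{[-2T',t]}(R)$, a limit path has at most one reset. If this occurs by time $-T'$, the path lies in $U$ from time $0$ on. If it occurs later, it acts on a point of $U$. In either case, and when there is no reset, there is no spike in $[0,t]$, as in step 2) above. This gives the upper bound. For the lower bound, use the pulse of step 4) on $[-2T',t]$. ∎

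**Remark 4.3.** Suppose the three exponential rates are frozen below $v=-100$. All coefficients of (3.1) are then Lipschitz in $X$. On $G_{[0,t]}(\sqrt{c\tau})$ we have $\|X\|_{L^1[0,t]}\le\sqrt{2ct}+o(1)$, which for small $c$ excludes a spike by Gronwall's lemma. Hence $\mathbb P(\tau_1\le t)\le e^{-c\tau^2/\sigma^2}$, the scale suggested by the Freidlin-Wentzell action [5] for inputs of fixed duration. The anomaly in (1.2) is thus due to the exponential tails of the rates.

## 5 Precision of spike times

Moving an existing spike is cheaper than creating one from rest at a rebound signal.

**Corollary 5.1.** *Assume (1.1), with any $\vartheta$ and $X_0=0$. Suppose that the solution of (2.1) from $y_0$ has its first spike at $t_1\in(0,\infty)$, with $m<h$ on $[0,t_1)$. Then, for every sufficiently small $\varepsilon>0$,*
$$\Lambda^{-1}\log\mathbb P(|\tau_1-t_1|>\varepsilon)\to-324.$$

*Proof.* For $c<324$, the set $S$ in Lemma 3.2 is empty. So $\tau_1\to t_1$ uniformly on $G_{[0,t_1+1]}(\sqrt c\log\tau)$, and Lemma 3.1 gives the upper bound.

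For the lower bound, take the pulse which halves $m$ at time $t_1-\varepsilon$. Just after this reset, $h-m\ge m(t_1)/3>0$. The vector field is locally bounded, so for small $\varepsilon$ the limit path keeps $m<h$ up to time $t_1+2\varepsilon$. Now apply Lemma 3.2 b) and Lemma 3.1. ∎

## 6 Appendix: proof of Proposition 2.3

Linear stability and conditions a) and b) of Definition 2.2 persist under small changes of $\vartheta$, by continuity and by compactness of the set of $m$-resets. It is therefore enough to treat $\vartheta=4$.

The function $F$, with all gates at their steady state, crosses the value $4$ at some $v^*\in(2.7989,2.7991)$. There, with $g_K=36n^{*4}$ and $g_N=120m^{*3}h^*$,
$$n^*\approx0.36130,\quad m^*\approx0.07321,\quad h^*\approx0.49617,\quad g_K\approx0.61346,\quad g_N\approx0.023364.$$
Put $K=g_K(v^*+12)\approx9.0785$ and $A=g_N(120-v^*)\approx2.7382$. We use the variables
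$$x=v-v^*,\quad\mu=\frac m{m^*}=1+P,\quad\nu=\frac n{n^*}=1+Q,\quad\eta=\frac h{h^*}=1-H.$$
The system becomes
$$\dot x=-(0.3+g_K+g_N\mu^3\eta)x-K\Big(1+\frac{x}{v^*+12}\Big)(\nu^4-1)+A(\mu^3\eta-1), \tag{6.1}$$
$$\dot P=\gamma_mx-\lambda_mP,\qquad\dot Q=\gamma_nx-\lambda_nQ,\qquad\dot H=\gamma_hx-\lambda_hH.$$
Here $\lambda_j=\alpha_j+\beta_j$ and $\gamma_j=|\alpha_j(1-j^*)-\beta_jj^*|/(j^*|x|)$. These six functions are monotone on $|x|\le1.2$, with the following values.

| $x$ | $\gamma_m$ | $\lambda_m$ | $\gamma_n$ | $\lambda_n$ | $\gamma_h$ | $\lambda_h$ |
|---|---|---|---|---|---|---|
| $-1.2$ | 0.4188 | 3.9094 | 0.008106 | 0.18633 | 0.008686 | 0.11982 |
| $0$ | 0.4201 | 3.6944 | 0.008262 | 0.18898 | 0.008888 | 0.12266 |
| $1.2$ | 0.4219 | 3.4962 | 0.008419 | 0.19188 | 0.009111 | 0.12645 |

Both kinds of reset are followed by a small hyperpolarization, which we estimate first.

**Lemma 6.1.** *Start from $x=Q=0$, $\mu<1$, $\eta\ge1$, with $\dot x<0$. Let $t_0\le\infty$ be the first return time of $x$ to $0$. Put $a=-x$, $b=-P$, $c=-Q$ and*
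$$w=a+\frac A{\lambda_m(0)}\int_0^b(3-3s+s^2)\,ds.$$
*On $[0,t_0)$ we have $b\ge0$, $\eta\ge1$, $0\le a\le1.113$, $0\le c\le0.01483$, $0\le w\le1.36$ and*
$$\dot w\le-32.8\,c-A\mu^3(\eta-1). \tag{6.2}$$

*Proof.* The signs are preserved while $x\le0$. We argue as long as $a\le1.2$ and $c\le0.015$; the conclusions show that these bounds are never reached.

Where $b=0.107a>0$, the table gives $\dot b>0$, and $\dot a\le-0.913a+3Ab<0$. Hence $b\ge0.107a$ throughout, and therefore $w\ge1.222a$.

We have $3-3b+b^2=1+\mu+\mu^2$, $\lambda_m\ge\lambda_m(0)$, and
$$\frac{A\gamma_m}{\lambda_m(0)}(1+\mu+\mu^2)\le0.3115(1+\mu+\mu^2)\le0.3+g_K+g_N\mu^3\qquad(0\le\mu\le1).$$
So (6.1) gives $\dot w\le-K(1-a/14.79)(1-\nu^4)-A\mu^3(\eta-1)$. Thus $w\le w(0)\le1.36$ and $a\le1.113$, and (6.2) follows.

Also $\dot c\le0.00677w-0.186c$. Consider the linear system
$$\dot w=-32.8c,\qquad\dot c=0.00677w-0.186c,$$
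started from $(1.36,0)$. Up to the first maximum of $c$, its orbit is the graph of a decreasing function of $w$. Continue this graph horizontally to the left. The outward normal of the resulting curve has nonnegative components, so our solution cannot cross it. The linear solution is
$$c(t)=\frac{0.00677\cdot1.36}{\omega}\,e^{-0.093t}\sin\omega t,\qquad\omega^2=0.213407,$$
and its maximum is less than $0.01483$. ∎

### 6.1 An $m$-reset is followed by a return to rest

1) Apply Lemma 6.1 with $\eta(0)=1$. Before $t_0$ we have $m\le m^*<h^*\le h$, and $\int c\,dt\le0.0415$ by (6.2). If $t_0=\infty$, then $\dot c\ge0.008a-0.19c$ gives $\int a\,dt<\infty$. Since $\dot a$ is bounded, $a\to0$ and the solution converges to $y^*$. Assume from now on that $t_0<\infty$.

2) Put $p=8.8P$ and introduce the coordinates
$$\begin{aligned}
\xi_1&=0.8x+0.2p-0.33\xi_2,&\xi_2&=56Q+4.2H,\\
\xi_3&=\tfrac23(p-x)-0.1\xi_2,&\xi_4&=28H-30Q.
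\end{aligned}$$
Conversely,
$$\begin{aligned}
x&=\xi_1+0.3\xi_2-0.3\xi_3,&Q&=(28\xi_2-4.2\xi_4)/1694,\\
p&=\xi_1+0.45\xi_2+1.2\xi_3,&H&=(30\xi_2+56\xi_4)/1694.
\end{aligned}$$
We show that $|\xi(t_0)|<1$. We have
$$\dot\xi_4=(28\gamma_h-30\gamma_n)x-\lambda_h\xi_4+30(\lambda_n-\lambda_h)Q.$$
On $[-1.2,0]$, $|28\gamma_h-30\gamma_n|\le0.0011$ and $|\lambda_n-\lambda_h|\le0.067$. Therefore
$$|\xi_4|\le0.0011\cdot1.113/0.119+2.01\cdot0.0415<0.094.$$
It follows that $-0.912\le\xi_2\le0$ and $\eta\le1.0193$. At $t_0$ we have $x=0$ and $\dot x\ge0$, so (6.1) yields $-0.66\le p\le0$. The function $|\xi|^2$ is convex in $(p,\xi_2)$, and its values at the four corners are below $0.991$.

3) On the ball $|\xi|\le1$ we have $|x|\le1.087$, $|p|\le1.626$, $|Q|\le0.0168$ and $|H|\le0.0376$. In particular $m<h$ there. It remains to show that $|\xi|^2$ is a strict Lyapunov function on this ball.

The linear part of the system is $B\xi$, where, with an error below $0.0005$ in each entry,
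$$B=\begin{pmatrix}-0.167&-0.507&0.062&-0.003\\0.500&-0.034&-0.150&0.009\\-0.046&-0.026&-4.614&-0.001\\0.001&0.033&0&-0.128\end{pmatrix}.$$
Write the nonlinear parts of $\dot x,\dot p,\dot\xi_2,\dot\xi_4$ as $q_x+E_x$, $q_p+E_p$, $q_2+E_2$ and $E_4$, where
$$\begin{aligned}
q_x&=0.1061p^2-0.9335pH-0.008xp+0.0234xH-2.454xQ-54.47Q^2,\\
q_p&=0.172xp+0.0114x^2,\qquad q_2=0.008x^2-0.0024x\xi_2.
\end{aligned}$$
The quadratic terms contribute to $\xi\cdot\dot\xi$ the cubic form
$$\mathcal C=q_x(0.8\xi_1-\tfrac23\xi_3)+q_p(0.2\xi_1+\tfrac23\xi_3)+q_2(\xi_2-0.33\xi_1-0.1\xi_3).$$
To four decimals,
$$\begin{aligned}
\mathcal C={}&\xi_1^2(0.1125\xi_1+0.0606\xi_2-0.0192\xi_4)+\xi_1\xi_3(0.2852\xi_1+0.1552\xi_2-0.0153\xi_4)\\
&+\xi_3^2(0.0463\xi_1-0.0448\xi_2-0.1444\xi_3+0.0261\xi_4)-\xi_1\xi_2(0.0039\xi_2+0.0059\xi_4)\\
&+\xi_2\xi_3(0.0248\xi_2+0.0049\xi_4)+\xi_4^2(0.0002\xi_3-0.0003\xi_1).
\end{aligned}$$
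With $s_i=|\xi_i|$, the Cauchy-Schwarz inequality in each bracket gives
$$|\mathcal C|\le0.130s_1^2+0.161s_3^2+0.001s_4^2+0.0071s_1s_2+0.326s_1s_3+0.026s_2s_3.$$

4) We bound the remainders in terms of $\ell=s_1+0.45s_2+1.2s_3\ge\max(|x|,|p|)$.

Put $\theta=(1-x/(120-v^*))\eta-1$. The sodium terms of degree at least three in (6.1) are
$$AP^2\big(P(1+\theta)+3\theta\big)+\frac{3APxH}{120-v^*}.$$
The large bracket is at most $0.206$ in absolute value, since its linear part in $\xi$ has norm below $0.1961$. Adding the potassium terms and the rounding errors in $q_x$,
$$|E_x|\le0.0125|p|+0.0011|x|+0.011|Q|\le0.014\ell+0.00003s_4.$$
Write $\Delta$ for increments from $x=0$. On $|x|\le1.2$ the rate functions satisfy
$$\begin{aligned}
|\Delta\lambda_m+0.172x|&\le0.009,&|8.8\Delta\gamma_m-0.0114x|&\le0.003,\\
|\Delta\lambda_n-0.0024x|&\le0.0002|x|,&|56\Delta\gamma_n+4.2\Delta\gamma_h-0.008x|&\le0.0002,\\
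|\Delta\lambda_h-0.0024x|&\le0.0008|x|,&|28\Delta\gamma_h-30\Delta\gamma_n|&\le0.0016.
\end{aligned}$$
Hence $|E_p|\le0.012\ell$, $|E_2|\le0.001\ell$ and $|E_4|\le0.0025\ell+0.004s_4$. In total, the remainders contribute to $\xi\cdot\dot\xi$ at most
$$\ell\,(0.014s_1+0.001s_2+0.018s_3+0.003s_4)+0.004s_4^2.$$

5) Adding the three contributions, and absorbing the $s_3s_4$ term into the squares,
$$\begin{aligned}
\xi\cdot\dot\xi\le{}&-0.022s_1^2-0.033s_2^2-4.4s_3^2-0.12s_4^2+0.023s_1s_2\\
&+s_3(0.38s_1+0.22s_2)+s_4(0.006s_1+0.045s_2).
\end{aligned}$$
Completing the squares in $s_3$ and $s_4$ leaves at most $-0.0137s_1^2-0.026s_2^2+0.034s_1s_2$, which is negative definite. So $y^*$ is linearly stable and the ball lies in $\mathcal D$. This proves condition a).

### 6.2 A full $h$-reset is followed by a spike

Start from $y^\infty$. Put $I_N=120m^3h(120-v)$ and $I_K=36n^4(v+12)$. Then $\dot x=I_N-I_K+7.18-0.3v$, and
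$$\ddot x=I_Nk_1-I_Kk_2-0.3\dot x,\qquad k_1=\frac{3\dot\mu}\mu+\frac{\dot h}h-\frac{\dot x}{120-v},\quad k_2=\frac{4\dot\nu}\nu+\frac{\dot x}{v+12}.$$
In all that follows $\nu\ge0.985$, so $I_K\ge0.577(v+12)$. Suppose that $\dot x\ge0$, that $4\dot\nu/\nu\le L$ with $L\ge0$, and that $k_1\ge k\ge L+\dot x/(v+12)$. After eliminating $I_N$, the lower bound for $\ddot x$ is nondecreasing in $I_K$. Hence
$$\ddot x\ge(\dot x+2.198+0.877x)\,k-(8.54+0.577x)L-0.877\dot x. \tag{6.3}$$
We also use $I_N\ge0.04708\,\mu^3h\,(117.2-x)$ and $\dot h\ge-\beta_hh$.

1) *We have $t_0<1.5$, and $1/h\le1.1$ up to $t_0$.* Before $\min(t_0,1.5)$, we have $h\ge e^{-0.062t}\ge0.911$, and Lemma 6.1 gives $\mu\ge0.872(1-e^{-3.69t})$. If $t_0\ge1.5$, then $\int_0^{1.5}\mu^3\ge0.66$ and $A(\eta-1)\ge2.28$. By (6.2), $w$ would decrease by more than $1.36$, which is impossible.

2) *We have $\dot x(t_0)\ge1.2$.* For $t\le\min(t_0,0.25)$, the bounds $\mu\le1-e^{-3.91t}$ and $a\le2.74t$ give
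$$\dot a\ge2.738-2.61t-5.58(1-e^{-3.91t})^3>0.$$
So $t_0>0.25$, and integration gives $a(0.25)>0.48$.

From the last visit to $x=-0.48$ before $t_0$, we claim that $\dot x\ge\sqrt{1.44+3x}$. At a point of equality, $\dot x\le1.2+1.25x$. Successively,
$$I_N\le3.94+2.16x,\qquad\mu\le0.923+0.168x,\qquad\dot\mu\ge0.284-0.2x.$$
So (6.3) applies with $k=0.85-0.65x$ and $L=0.012$, and gives $\ddot x\ge1.7$. Motion along the curve of equality has $\ddot x=1.5$, so the claim follows.

3) *The potential reaches $35$.* Put $\psi(x)=1.2+0.075x^2-0.0012x^3$. We show that after $t_0$, as long as $x\le32.3$,
$$\dot x\ge\psi(x),\qquad Q\le0.012x,\qquad1/h\le1.1+0.065x. \tag{6.4}$$
These inequalities hold at $t_0$. On $0\le x\le32.3$ we have
$$\begin{aligned}
&\gamma_n\le0.0083+0.00015x,&&0.188\le\lambda_n\le0.189+0.0052x,\\
&\beta_h\le0.062+0.0058x+0.0005x^2,&&\alpha_m/m^*\ge3.694+0.248x+0.007x^2.
\end{aligned}$$
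They follow from convexity of $\lambda_n$ and from Taylor's formula, using $\beta_h''\le0.001$, $\phi''\le1/6$, and $\phi''\ge0.103$ on $[-2.23,2.23]$. In particular, we may take $L=0.012+0.0341x+0.00061x^2$.

We need the following five polynomials, which are positive on $[0,32.3]$.

| polynomial | lower bound | minimum near |
|---|---|---|
| $P_1=0.0144-0.006044x+0.00075x^2-0.0000144x^3$ | 0.001 | 4.7 |
| $P_2=0.0098-0.01041x+0.003948x^2-0.0001105x^3$ | 0.002 | 1.4 |
| $P_3=0.033-0.008x+0.0128x^2+0.00193x^3-0.0000628x^4$ | 0.03 | 0.3 |
| $P_4=0.4437-0.2967x+0.0573x^2-0.00205x^3+0.0000216x^4$ | 0.015 | 3.1 |
| $P_5=0.017+0.0996x+0.0105x^2-0.00489x^3+0.000352x^4-0.00000432x^5$ | 0.017 | 0 |

Suppose (6.4) holds at some time. If its second inequality is an equality, then $0.012\dot x-\dot Q\ge P_1>0$. If its third is an equality, then $0.065\dot x-\frac d{dt}(1/h)\ge P_2>0$.

Suppose finally that $\dot x=\psi(x)$, and put $\bar\mu=(7.4+x)/8$. The bound on $Q$ gives
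$$I_N\le3.94+1.35x+0.1123x^2-0.00045x^3,$$
and therefore
$$0.04708\,\bar\mu^3(117.2-x)-(1.1+0.065x)I_N\ge P_3>0.$$
Thus $\mu\le\bar\mu$. Next,
$$(7.4+x)e^{-x/18}\le7.4+0.58889x-0.044135x^2+0.0013318x^3-0.000017x^4.$$
Indeed, the fifth derivative of the left side is positive, so its cubic Taylor remainder divided by $x^4$ is increasing, and it suffices to check $x=32.3$. Since $\dot\mu/\mu$ decreases in $\mu$ at fixed $x$, and $\beta_m\le3.424e^{-x/18}$,
$$\begin{aligned}
\bar\mu\,\dot\mu/\mu&\ge\frac{\alpha_m}{m^*}(1-m^*\bar\mu)-\beta_m\bar\mu\\
&\ge0.2766-0.0547x+0.0231x^2-0.000635x^3+0.0000072x^4.
\end{aligned}$$
Take $k=0.345+0.081x$. Using $\psi/(120-v)\le0.0103+0.0001x+0.00066x^2$, we obtain $\bar\mu(k_1-k)\ge P_4>0$. Moreover,
$$(k-L)(v+12)-\psi\ge3.7+x\,(1.02-0.038x+0.00059x^2)>0.$$
So (6.3) applies, and it gives $\ddot x-\psi'\dot x\ge P_5>0$.

Hence none of the inequalities (6.4) can fail. The solution reaches $v=35$, with $\dot v\ge38$ and $n\le0.502$.

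4) *The solution enters $\{m>h\}$.* Suppose that $m\le h$ for all times, and put $\varrho=m^3h/n^4$. At $v=35$,
$$\dot v=n^4(10200\varrho-1692)-3.32.$$
By step 3), $\varrho>0.19$ on arrival. We show that the solution stays in $\{v\ge35,\ \varrho\ge0.19\}$.

On the face $v=35$, the bound $n^4\ge0.016$ gives $\dot v>0$. On the face $\varrho=0.19$, the assumption $m\le h$ gives $1/m\ge1.514/n$. Since $\alpha_n\le\alpha_m$ for $v\ge35$,
$$\begin{aligned}
\dot\varrho/\varrho&\ge3\alpha_m(1.514/n-1)-3\beta_m-\beta_h-4\alpha_n(1/n-1)\\
&\ge1.542\alpha_m-3\beta_m-\beta_h.
\end{aligned}$$
The last expression exceeds $0.09$ at $v=35$ and is increasing for $v\ge35$.

So $v\ge35$ for all later times. The gating equations then give $\liminf m\ge0.73$ and $\limsup h\le0.02$, a contradiction. This proves condition b), and with it Proposition 2.3. ∎
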